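\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\bR}{\bar R}
\newcommand{\ls}{\lambda^\ast}

\title{\bfseries Optimal Entropy Loss in Online Temperature Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temperature sampling maximizes the entropy of a language model's output under a
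cross-entropy budget, but the right temperature is known only in hindsight.
Sima, Papagiannis, Grama and Szpankowski showed that a causal sampler can lose
$O(R\log n)$ entropy over $n$ tokens, where $R$ is the drift of the instance.
They proved a lower bound of $\Omega(R)$ and left the gap open. We close it, and
we remove their probability floor, curvature and prefix-feasibility assumptions.
Given only a cap $\Lambda$ on the optimal inverse temperature, Entropic Bisection
Sampling loses at most $24\Lambda R$ and exceeds the budget by at most $6R$, for
every horizon and alphabet. Given a bound $\bR\ge R$, a variant meets the budget
exactly and loses at most $6\Lambda\bR$; the constant $6$ cannot be lowered below
$2$. We also determine the entropy--feasibility frontier. If an overshoot of $V$
is allowed, the minimax loss for large alphabets and drifts is
$\Lambda\bR\,e^{-V/(2\bR)}$, up to absolute constant factors.
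\end{abstract}

\section{Introduction}

A decoder for a language model must produce varied text that the model still
finds plausible. \citet{sima2026} cast this as an optimization problem. At step
$t$ the model offers a distribution $p_t$, and the decoder samples from a
distribution $q_t$ of its choice. The aim is to maximize $\sum_{t\le n}H(q_t)$
while the total cross-entropy of the $q_t$ against the $p_t$ stays below
$\gamma n$. In hindsight the best choice is $q_t\propto p_t^{\ls}$, with a single
inverse temperature $\ls$.

Online, $q_t$ may depend only on $p_1,\dots,p_t$. The difficulty of an instance
is measured by its drift $R$, the largest amount by which the offline optimum
runs ahead of or behind a uniform spending schedule. Entropic Online Sampling
(EOS), the algorithm of \citet{sima2026}, plays the temperature that is optimal
for the current prefix. Their main theorem bounds its entropy loss and its
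overshoot by $CR\log n$. Here $C$ depends on the alphabet size, on a floor for the
token probabilities, on a curvature parameter and on a cap $\Lambda\ge\ls$. Their
lower bound is $\Omega(R)$, and they list the logarithmic gap as an open problem.

EOS really does pay the logarithm, because it never corrects small errors of a
common sign. Our algorithm keeps the interval of temperatures whose drift has been
small so far. It plays the midpoint of that interval, and departs from the
midpoint only when its own budget balance leaves a band. The analysis uses only
the fact that spending is monotone in the temperature.

\paragraph{Our contributions.}
{\bf 1.} \textit{A bicriteria guarantee with no logarithm}
(Theorem~\ref{thm:main}). Entropic Bisection Sampling (EBS) has loss at most
$24\Lambda R$ and overshoot at most $6R$. It knows neither $n$ nor $R$, and the
only assumption is $\ls\le\Lambda$.

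{\bf 2.} \textit{Exact feasibility} (Theorem~\ref{thm:exact}). With a bound
$\bR\ge R$, the budget is met at a loss of at most $6\Lambda\bR$. The earlier
exactly feasible guarantee involved the drift at a perturbed budget, which is not
known to be comparable to $R$. Ours involves the original drift.

{\bf 3.} \textit{The entropy--feasibility frontier}
(Theorems~\ref{thm:lower} and~\ref{thm:frontier}). With overshoot $V$, the minimax
loss is of order $\Lambda\bR e^{-V/(2\bR)}$, and the constant in the exponent is
exact. The previous lower bound had the form $\Omega(R)-O(V)$ and had no matching
algorithm.

{\bf 4.} \textit{Two complements.} EOS can lose $\Omega(R\log(n/R))$
(Proposition~\ref{prop:eos}), so a new algorithm is needed. For any exchangeable
sequence with a probability floor, $R=O(\sqrt n)$ with high probability
(Proposition~\ref{prop:drift}).

\paragraph{Related work.}
Apart from \citet{sima2026}, the closest result is due to \citet{braverman2026},
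who build on \citet{braverman2025}. For fractional online allocation they obtain
regret $O(D\sqrt{\log F})$ against $F$ experts whose cumulative spending stays
within a given distance $D$ of a schedule. They show that this is optimal for
general experts. Their $D$ plays the role of our $\bR$. Even if one grants their
normalizations (bounded rewards and costs, and a free null action), a grid of
$\mathrm{poly}(n)$ temperatures would give $O(\bR\sqrt{\log n})$. We compete with
the whole continuum of temperatures with no such factor, and
Theorem~\ref{thm:main} needs no bound on the drift. The ideas of discarding an
expert once it strays from the schedule, and of controlling reward and spending by
one potential, appear in their paper. Our rule and potential are different, and
rely on the experts being ordered.

For i.i.d.\ inputs, dual mirror descent has regret $O(\sqrt n)$
\citep{balseiro2023}, and re-solving has essentially logarithmic regret under
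regularity conditions \citep{li2022,ma2022}. Our main bounds hold for individual
sequences, and we do not claim to improve those stochastic rates.

Several of our tools are classical. Playing the middle of a set of surviving
hypotheses is the principle of the halving algorithm \citep{littlestone1988} and of
contextual search \citep{leme2018}. We handle unknown $R$ by the doubling trick
\citep{cesa2006}. The frontier algorithm uses nested booking limits from revenue
management \citep{ball2009,lan2008}. The lower bound adapts the rising-price
adversary of that literature and of one-way trading \citep{elyaniv2001}.

Section~\ref{sec:setup} describes the protocol, and Section~\ref{sec:main} gives
the algorithm and the results. Proofs are in the appendices.

\section{Setup of the Online Protocol}
\label{sec:setup}

\paragraph{Conventions.}
Logarithms are natural, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The alphabet
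$\W$ is finite and $\gamma>0$. An \emph{instance} is a sequence
$p_1,\dots,p_n\in\Delta(\W)$. Zero probabilities are allowed, so truncated
conditionals with varying supports are covered. Each $q_t$ must be supported within
the support of $p_t$, and sums over $w$ run over that support. For $\lambda\ge0$ let
\[
q_t^\lambda(w)=\frac{p_t(w)^\lambda}{\sum_{w'}p_t(w')^\lambda},\qquad
f_t(\lambda)=H(q_t^\lambda),\qquad
g_t(\lambda)=\gamma+\sum_w q_t^\lambda(w)\log p_t(w).
\]
Put $A_t=\sum_{i\le t}g_i$, with $A_0=0$. Thus $A_t(\lambda)$ is the budget left
over after $t$ rounds at inverse temperature $\lambda$. We use the standard
identities (Appendix~\ref{app:facts})
\begin{equation}\label{eq:mono}
g_t'(\lambda)=\operatorname{Var}_{q_t^\lambda}[\log p_t]\ge0,\qquad
f_t'(\lambda)=-\lambda g_t'(\lambda).
\end{equation}

\begin{assumption}[Cap]\label{as:cap}
For a known $\Lambda>0$, there is $\ls\in[0,\Lambda]$ with $A_n(\ls)=0$.
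\end{assumption}

This is our only standing assumption. EOS takes the same cap as an input.

\paragraph{The online protocol.}
The algorithm is fixed first, and may depend on $\gamma,\Lambda,\W$ and $n$. In
round $t$ it sees $p_t$ and outputs $q_t$ as a function of $p_1,\dots,p_t$. Its
\emph{balance} and its \emph{entropy loss} are
\[
S_t=\sum_{i\le t}\Big(\gamma+\sum_wq_i(w)\log p_i(w)\Big),\qquad
\Loss=\sum_{t\le n}\big(f_t(\ls)-H(q_t)\big).
\]
The budget constraint is $S_n\ge0$, and the \emph{overshoot} (or global slack) is
$S_n^-$.

\begin{definition}[Drift parameter; \citealp{sima2026}]
The drift of an instance is $R=\max_{t\le n}|A_t(\ls)|$.
\end{definition}

If $A_n$ has several roots, then by \eqref{eq:mono} each $g_t$ and $f_t$ is constant
between them, so the choice of $\ls$ does not matter.

\begin{definition}[Feasibility classes]
Let $\I(\bR)$ be the set of instances that satisfy Assumption~\ref{as:cap} and have
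$R\le\bR$. Let $\A_V(\bR)$ be the set of online algorithms whose overshoot is at most
$V$ on all of $\I(\bR)$. Members of $\A_0(\bR)$ are \emph{exactly feasible}.
\end{definition}

Remark~\ref{rem:need} explains why feasibility is defined relative to a drift bound.

\section{Main Results}
\label{sec:main}

We first express the loss in terms of divergences. We then describe the algorithm,
and finally state the lower and upper bounds.

\subsection{Offline Warm-Up: the Loss Identity}

\begin{proposition}[Loss identity]\label{prop:identity}
For any $q_1,\dots,q_n$,
\begin{equation}\label{eq:identity}
\Loss=\sum_{t\le n}\KL\big(q_t\,\|\,q_t^{\ls}\big)+\ls S_n .
\end{equation}
\end{proposition}

This is the Gibbs variational principle. It shows that $\Loss\ge0$ whenever
$S_n\ge0$, so $(q_t^{\ls})$ is the offline optimum. An online algorithm therefore
has two tasks: keep the divergences small, and finish with a small balance. For
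tempered distributions we write
\begin{equation}\label{eq:d}
d_t(\lambda,u):=\KL(q_t^\lambda\,\|\,q_t^u)=\int_u^\lambda(v-u)\,g_t'(v)\,dv .
\end{equation}

\subsection{Entropic Bisection Sampling}

For a radius $\beta\ge0$, define the surviving inverse temperatures and the
empirical drift by
\[
I_t(\beta)=\Big\{\lambda\in[0,\Lambda]:\max_{i\le t}|A_i(\lambda)|\le\beta\Big\},
\qquad
\hat R_t=\min_{\lambda\in[0,\Lambda]}\max_{i\le t}|A_i(\lambda)| .
\]
Both are known once $p_t$ has been seen. By \eqref{eq:mono}, $I_t(\beta)$ is a
closed interval. It shrinks with $t$, and it is nonempty exactly when
$\hat R_t\le\beta$. Also $\hat R_t\le R$.

Given an interval $I=[l,r]$ with midpoint $m$ and a number $Z$, define
$\Step_t(I,Z,\beta)$ as follows.
\begin{itemize}
\item If $|Z+g_t(m)|\le\beta$, it is $m$.
\item If $Z+g_t(m)<-\beta$, it is the least $\lambda\in[m,r]$ with
$Z+g_t(\lambda)=-\beta$, or $r$ if there is none.
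\item If $Z+g_t(m)>\beta$, it is the greatest $\lambda\in[l,m]$ with
$Z+g_t(\lambda)=\beta$, or $l$ if there is none.
\end{itemize}

\begin{algorithm}[H]
\caption{Entropic Bisection Sampling (EBS)}\label{alg:ebs}
\begin{algorithmic}[1]
\Require budget $\gamma$; cap $\Lambda$
\State $\beta\gets0$, $S_0\gets0$
\For{$t=1,2,\dots$}
  \State observe $p_t$; if $I_t(\beta)$ is empty, set $\beta\gets3\hat R_t$
  \State $\lambda_t\gets\Step_t(I_t(\beta),S_{t-1},\beta)$
  \State sample from $q_t=q_t^{\lambda_t}$ and set $S_t\gets S_{t-1}+g_t(\lambda_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Between changes of radius, a round solves at most three monotone scalar equations:
one for each endpoint of the interval, and one for the step.

The analysis rests on two lemmas. In both, $I_{s+1}\supseteq\dots\supseteq I_T$ are
closed subintervals of $[0,c]$ with midpoints $m_t$. We assume $|A_t|\le\beta$ on
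$I_t$, and we fix a comparator $u\in I_T$.

\begin{lemma}[Cost of midpoints]\label{lem:mid}
$\displaystyle\sum_{t=s+1}^T\frac{|I_t|}{2}\,|g_t(m_t)-g_t(u)|\le2\beta c$.
\end{lemma}

\begin{lemma}[Cost of a block]\label{lem:block}
Starting from a number $Z_s$, let $\lambda_t=\Step_t(I_t,Z_{t-1},\beta)$ and
$Z_t=Z_{t-1}+g_t(\lambda_t)$ for $s<t\le T$. Put $X_t=Z_t-A_t(u)$. If
$|X_s|\le2\beta$, then $|X_T|\le2\beta$ and
\[
\sum_{t=s+1}^Td_t(\lambda_t,u)\ \le\ 2\beta c+(c-u)X_s^-+uX_s^+ .
\]
\end{lemma}

Lemma~\ref{lem:mid} replaces curvature. An inverse temperature is eliminated as soon
as its spending differs from that of $u$ by more than $2\beta$, and until then it has
done little harm. Lemma~\ref{lem:block} shows that the same sum also pays for all
corrections to the balance. Both are proved in Appendix~\ref{app:block}.

\subsection{Optimality of EBS}

We begin with two negative results. The first holds for all algorithms and is proved
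in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\gamma,\Lambda>0$, $\nu\ge0$ and $\varepsilon\in(0,1)$. There are an alphabet
$\W$ and constants $R_0,C$ with the following property. If $\bR\ge R_0$,
$n\ge C\bR$ and $V=2\nu\bR$, then every algorithm in $\A_V(\bR)$ has, on some
instance in $\I(\bR)$,
\[
\Loss\ \ge\ (2-\varepsilon)\,\Lambda\bR\,e^{-V/(2\bR)} .
\]
\end{theorem}

The second concerns EOS, which plays the root of $A_t$ clipped to $[0,\Lambda]$. It is
proved in Appendix~\ref{app:eos}.

\begin{proposition}[EOS pays the logarithm]\label{prop:eos}
Let $p$ be non-uniform with full support, and take $\gamma=H(p)$ and $\Lambda=2$.
There are $a,\kappa>0$ such that, for all integers $m\ge1$ and $n\ge4m$, EOS loses at
least $\kappa R\log\frac{n}{4m}$ on an instance with $R=am$. On the reversed instance
it overshoots by at least the same amount. Both instances satisfy the floor,
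prefix-feasibility and curvature assumptions of \citet{sima2026}, with constants
independent of $m$ and $n$.
\end{proposition}

We now state the main theorem.

\begin{theorem}[Bicriteria guarantee for EBS]\label{thm:main}
On every instance satisfying Assumption~\ref{as:cap}, Algorithm~\ref{alg:ebs} has
\[
\sum_{t\le n}\KL\big(q_t\,\|\,q_t^{\ls}\big)\le18\Lambda R,\qquad
|S_n|\le6R,\qquad
\Loss\le24\Lambda R .
\]
\end{theorem}

EBS does not use $n$, so these bounds hold at once for all horizons at which
Assumption~\ref{as:cap} holds. When a drift bound is available, we remove the
overshoot by starting from a fictitious debt.

\begin{theorem}[EBS with a reserve]\label{thm:exact}
Let $\bR\ge0$ and play $\lambda_t=\Step_t\big(I_t(\bR),\,S_{t-1}-2\bR,\,\bR\big)$. On
every instance in $\I(\bR)$,
\[
S_n\ge0\qquad\text{and}\qquad\Loss\le(4\Lambda+2\ls)\bR\le6\Lambda\bR .
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:exact} are proved in Appendices~\ref{app:main}
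and~\ref{app:exact}.

\begin{remark}[A drift bound is needed for exact feasibility]\label{rem:need}
Take $p,\gamma,\Lambda$ as in Proposition~\ref{prop:eos}. Suppose an algorithm has
$S_n\ge0$ on every instance satisfying Assumption~\ref{as:cap}. Show it
$s=\lfloor\alpha n\rfloor$ copies of $p$, for a small constant $\alpha>0$. The
completion of this prefix given by Lemma~\ref{lem:complete} with $u=2$ forces
$S_s\ge A_s(2)-\log|\W|=\Omega(n)$. Since
$S_s=\sum_{t\le s}\sum_w(q_t(w)-p(w))\log p(w)$, Pinsker's inequality gives
$\sum_{t\le s}\KL(q_t\|p)=\Omega(n)$. By \eqref{eq:identity}, the algorithm loses
$\Omega(n)$ on the constant instance $p,\dots,p$, where $\ls=1$ and $R=0$.
\end{remark}

\paragraph{The entropy--feasibility frontier.}
An algorithm that may overshoot can begin with a small inverse temperature and gain
entropy on the comparator. It then raises the inverse temperature only as fast as
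those gains can cover the risk of having raised it too far. This attains the exponent
of Theorem~\ref{thm:lower}; the proof is in Appendix~\ref{app:frontier}.

\begin{theorem}[Pareto upper bound]\label{thm:frontier}
For all $\bR>0$ and $V\ge0$, there is an algorithm in $\A_V(\bR)$ that does not use $n$
and has
\[
\Loss\le8e^4\,\Lambda\bR\,e^{-V/(2\bR)}
\]
on every instance in $\I(\bR)$, over any alphabet.
\end{theorem}

\begin{corollary}[Optimality up to absolute constants]\label{cor:tight}
In the setting of Theorem~\ref{thm:lower},
\[
(2-\varepsilon)\,e^{-V/(2\bR)}\ \le\
\frac{1}{\Lambda\bR}\,\inf_{\A_V(\bR)}\ \sup_{\I(\bR)}\ \Loss
\ \le\ \min\big\{6,\ 8e^{4}e^{-V/(2\bR)}\big\}.
\]
\end{corollary}

\begin{remark}[Scope]
The instances behind Theorem~\ref{thm:lower} use a large alphabet and some
deterministic rounds. We do not claim that the exponent is optimal for a fixed small
alphabet or a fixed probability floor. In the setting of \citet{sima2026},
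Theorem~\ref{thm:exact} matches their $\Omega(R)$ bound, whose proof uses feasibility
only on two instances of drift $R$.

Our upper bounds are deterministic. Under autoregressive feedback they therefore hold
along each generated path whose conditionals meet the hypotheses. The comparator is
then the optimum for those realized conditionals, which differs from the
sequence-level optimum.
\end{remark}

\paragraph{When is the drift small?}
For independent draws from $k$ distributions, \citet{sima2026} bound $R$ by a multiple
of $\log(1/\rho)\sqrt{n(k+\log(n/\delta))}$. The martingale of \citet{serfling1974}
removes both $k$ and $\log n$ (Appendix~\ref{app:drift}).

\begin{proposition}[Exchangeable conditionals]\label{prop:drift}
Let $p_1,\dots,p_n$ be exchangeable. Suppose that, almost surely,
Assumption~\ref{as:cap} holds and all nonzero probabilities are at least $\rho$. Then,
with probability at least $1-\delta$,
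\[
R\le\bR:=\log(1/\rho)\sqrt{n\log(4/\delta)} .
\]
On this event the algorithm of Theorem~\ref{thm:exact} meets the budget and loses at
most $6\Lambda\bR$.
\end{proposition}

\section{Concluding Remarks}

Choosing the temperature causally costs $\Theta(\Lambda R)$ entropy in the worst case,
and each further $2R$ nats of permitted overshoot divides this cost by $e$, up to
absolute constants overall. The upper bounds use the entropy objective only through
\eqref{eq:mono}. They therefore apply to any single-budget allocation problem whose
best responses to a price are continuously differentiable. It remains open to find the
exact constant at $V=0$, which lies between $2$ and $6$, and to treat several budgets
at once, where prices are no longer ordered. We have not evaluated EBS on language
models.

\appendix

\section{Basic Facts}
\label{app:facts}

\begin{proof}[Proof of \eqref{eq:mono}, Proposition~\ref{prop:identity} and \eqref{eq:d}]
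Let $\psi_t(\lambda)=\log\sum_wp_t(w)^\lambda$. Then $g_t=\gamma+\psi_t'$ and
$f_t=\psi_t-\lambda\psi_t'$, and $\psi_t''$ is the variance of $\log p_t$ under
$q_t^\lambda$. This gives \eqref{eq:mono}. Since
$\log q_t^u=u\log p_t-\psi_t(u)$, every $q$ satisfies
\begin{equation}\label{eq:gibbs}
f_t(u)-H(q)=\KL(q\,\|\,q_t^u)+u\Big(\gamma+\sum_wq(w)\log p_t(w)-g_t(u)\Big).
\end{equation}
Summing over $t$ with $u=\ls$ gives \eqref{eq:identity}. Taking $q=q_t^\lambda$ and
using \eqref{eq:mono} gives \eqref{eq:d}.
\end{proof}

Suppose $\log|\W|>\gamma$. We call point masses and the uniform distribution on $\W$
\emph{fillers}. They have $g_t\equiv\gamma>0$ and $g_t\equiv\gamma-\log|\W|<0$,
respectively. On a filler, all admissible $q_t$ have the same cross-entropy, and
$q_t^\lambda$ has the largest possible entropy.

\begin{lemma}[Completing a prefix]\label{lem:complete}
Let $h=\log|\W|>\gamma$. There is $C_0=C_0(\gamma,h)$ such that the following holds for
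every $u>0$, every prefix $p_1,\dots,p_s$ and every $n\ge s+C_0(1+|A_s(u)|)$. The prefix
extends to an instance with $A_n(u)=0$ and $|A_t(u)|\le\max\{|A_s(u)|,h\}$ for
$t\ge s$. Over the added rounds, any algorithm gains at most $h$ entropy and saves at
most $h$ budget relative to $(q_t^u)$.
\end{lemma}

\begin{proof}
For $s<t<n$, use a point mass if $A_{t-1}(u)\le h-2\gamma$, and the uniform distribution
otherwise. Then $A_t(u)$ moves monotonically into $[-\gamma,h-\gamma]$, in steps of size
at least $\min\{\gamma,h-\gamma\}$, and stays there. For suitable $C_0$ it arrives by
round $n-1$.

As $p_n$ moves along the segment from a point mass to the uniform distribution, $g_n(u)$
moves from $\gamma$ to $\gamma-h$. It does so continuously, because $u>0$. Choose $p_n$
with $g_n(u)=-A_{n-1}(u)$. An algorithm can gain or save only in this last round. There
its entropy is at most $h$, and the cross-entropy of $q_n^u$ is $\gamma-g_n(u)\le h$.
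\end{proof}

\section{Proofs of Lemmas~\ref{lem:mid} and~\ref{lem:block}}
\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Consider the right half of $I_t$ if $m_t\ge u$, and the left half otherwise. By
monotonicity, every $v$ in this half has $|g_t(v)-g_t(u)|\ge|g_t(m_t)-g_t(u)|$. The sum
in the lemma is therefore at most
\[
\sum_{t=s+1}^T\int_{I_t}|g_t(v)-g_t(u)|\,dv
=\int_{I_{s+1}}\ \sum_{t:\,v\in I_t}|g_t(v)-g_t(u)|\,dv .
\]
Fix $v$, and let $\tau$ be the last round with $v\in I_\tau$. The differences
$g_i(v)-g_i(u)$ for $1\le i\le\tau$ are all nonnegative or all nonpositive. So the inner
sum is at most $|A_\tau(v)-A_\tau(u)|$. This is at most $2\beta$, because
$u,v\in I_\tau$. Finally, $|I_{s+1}|\le c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $I_t=[l_t,r_t]$. For $s<t\le T$ we have $|A_t(u)|\le\beta$ and
$X_t-X_{t-1}=g_t(\lambda_t)-g_t(u)$.

\textbf{Step 1: the balance.}
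If $Z_t\ge-\beta$, then $X_t\ge-2\beta$. If $Z_t<-\beta$, the rule has returned
$\lambda_t=r_t\ge u$, so $X_t\ge X_{t-1}$. By induction, $X_t\ge-2\beta$ throughout.
Likewise, $Z_t\le\beta$ gives $X_t\le2\beta$, while $Z_t>\beta$ forces
$\lambda_t=l_t\le u$ and $X_t\le X_{t-1}$. Hence $X_t\le2\beta$ throughout.

\textbf{Step 2: the midpoint.}
Define
\[
\Psi_t(x)=(r_t-u)x^-+(u-l_t)x^+,\qquad
y_t=g_t(m_t)-g_t(u),\qquad
\delta_t=g_t(\lambda_t)-g_t(m_t).
\]
Thus $X_t=X_{t-1}+y_t+\delta_t$. Suppose $m_t\ge u$. Then $y_t\ge0$, and \eqref{eq:d}
gives $d_t(m_t,u)\le(m_t-u)y_t$. Adding $y_t$ to the argument raises $\Psi_t$ by at most
$(u-l_t)y_t$. If instead $m_t<u$, then $y_t\le0$, and the two bounds are
$(u-m_t)|y_t|$ and $(r_t-u)|y_t|$. In either case the coefficients add up to $|I_t|/2$, so
\begin{equation}\label{eq:p1}
d_t(m_t,u)+\Psi_t(X_{t-1}+y_t)\ \le\ \Psi_t(X_{t-1})+\tfrac12|I_t|\,|y_t| .
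\end{equation}

\textbf{Step 3: the correction.}
We claim that
\begin{equation}\label{eq:p2}
d_t(\lambda_t,u)+\Psi_t(X_t)\ \le\ d_t(m_t,u)+\Psi_t(X_{t-1}+y_t).
\end{equation}
This is an equality if $\lambda_t=m_t$. Suppose $\lambda_t>m_t$. Then $\delta_t\ge0$ and
$Z_t\le-\beta$, so $X_{t-1}+y_t\le X_t\le0$. The correction therefore lowers $\Psi_t$ by
exactly $(r_t-u)\delta_t$, whereas
\[
d_t(\lambda_t,u)-d_t(m_t,u)=\int_{m_t}^{\lambda_t}(v-u)g_t'(v)\,dv\le(r_t-u)\delta_t .
\]
Suppose $\lambda_t<m_t$. Then $\delta_t\le0$ and $Z_t\ge\beta$, so
$X_{t-1}+y_t\ge X_t\ge0$. Now $\Psi_t$ falls by $(u-l_t)|\delta_t|$, and $d_t$ rises by
$\int_{\lambda_t}^{m_t}(u-v)g_t'(v)\,dv\le(u-l_t)|\delta_t|$. This proves \eqref{eq:p2}.

\textbf{Step 4: summation.}
The intervals are nested, so $0\le\Psi_{t+1}\le\Psi_t$. Adding \eqref{eq:p1} and
\eqref{eq:p2} over all rounds gives
\[
\sum_{t=s+1}^Td_t(\lambda_t,u)\le\Psi_{s+1}(X_s)+\sum_{t=s+1}^T\tfrac12|I_t|\,|y_t| .
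\]
The first term is at most $(c-u)X_s^-+uX_s^+$, and Lemma~\ref{lem:mid} bounds the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Split the rounds into epochs, the maximal runs played with the same radius. Let the radii
be $\beta_1<\dots<\beta_J$ and the last rounds be $T_1<\dots<T_J=n$. Put $\beta_0=0$ and
$T_0=0$. The radius changes only when $\hat R_t>\beta$, and $\hat R_t\le R$. Hence
\[
\beta_{j-1}\le\beta_j/3,\qquad\beta_J\le3R .
\]
Choose $u_j\in I_{T_j}(\beta_j)$. If $\beta_J\ge R$, take $u_J=\ls$. Set
$\xi_j=S_{T_{j-1}}-A_{T_{j-1}}(u_j)$.

\textbf{Step 1: the balance.}
We show by induction that $|S_{T_j}|\le3\beta_j$. This holds for $j=0$. If it holds for
$j-1$, then $|\xi_j|\le3\beta_{j-1}+\beta_j\le2\beta_j$. So Lemma~\ref{lem:block} applies
to epoch $j$ with $Z_t=S_t$, $c=\Lambda$ and $u=u_j$. It gives
\begin{equation}\label{eq:bal}
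|S_{T_j}-A_{T_j}(u_j)|\le2\beta_j ,
\end{equation}
and hence $|S_{T_j}|\le3\beta_j$.

\textbf{Step 2: changing the comparator.}
Let $K_t(u)=\sum_{i\le t}d_i(\lambda_i,u)$. Differentiating \eqref{eq:d} gives
$K_t'(u)=A_t(u)-S_t$, so $K_t$ is convex. Put $u_0=u_1$. The tangent at $u_j$ yields
\[
K_{T_{j-1}}(u_j)-K_{T_{j-1}}(u_{j-1})\le\xi_j(u_{j-1}-u_j)
\le(\Lambda-u_j)\xi_j^++u_j\xi_j^- .
\]
Lemma~\ref{lem:block} gives
\[
K_{T_j}(u_j)-K_{T_{j-1}}(u_j)\le2\Lambda\beta_j+(\Lambda-u_j)\xi_j^-+u_j\xi_j^+ .
\]
The two right-hand sides add up to $2\Lambda\beta_j+\Lambda|\xi_j|\le4\Lambda\beta_j$.
Summing over $j$,
\[
K_n(u_J)\le4\Lambda\sum_j\beta_j\le6\Lambda\beta_J .
\]

\textbf{Step 3: conclusion.}
If $\beta_J\ge R$, then $u_J=\ls$. So $K_n(\ls)\le18\Lambda R$, and \eqref{eq:bal} gives
$|S_n|\le2\beta_J\le6R$. If $\beta_J<R$, then $|S_n|\le3R$. In that case convexity and
$K_n'(\ls)=-S_n$ give $K_n(\ls)\le K_n(u_J)+\Lambda|S_n|\le9\Lambda R$. In both cases
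\eqref{eq:identity} yields $\Loss\le18\Lambda R+6\Lambda R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

We prove a version that can start at any round, since Appendix~\ref{app:frontier} needs
it. Theorem~\ref{thm:exact} is the case $s=0$, $c=\Lambda$.

\begin{lemma}[Finishing rule]\label{lem:finish}
Consider an instance in $\I(\bR)$, a round $s<n$, and $c\in[\ls,\Lambda]$ with
$A_s(c)\le\bR$. Set $Z_s=A_s(c)-2\bR$. For $t>s$ play
\[
\lambda_t=\Step_t\big(I_t(\bR)\cap[0,c],\,Z_{t-1},\,\bR\big),\qquad
Z_t=Z_{t-1}+g_t(\lambda_t).
\]
Then $-S_n\le A_s(c)-S_s$ and
$\sum_{t>s}\big(f_t(\ls)-f_t(\lambda_t)\big)\le(4c+2\ls)\bR\le6c\bR$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:block} with $u=\ls$, $\beta=\bR$ and $T=n$. Since
$0\le A_s(c)-A_s(\ls)\le2\bR$, we have $X_s\in[-2\bR,0]$. Also $X_n=Z_n$, so
$|Z_n|\le2\bR$. Therefore $S_n-S_s=Z_n-Z_s\ge-A_s(c)$, which is the first claim. By
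\eqref{eq:gibbs}, the loss after round $s$ equals
\[
\sum_{t>s}d_t(\lambda_t,\ls)+\ls(X_n-X_s)\ \le\ 2\bR c+2\bR(c-\ls)+4\bR\ls .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:frontier}}
\label{app:frontier}

For $V=0$ use Theorem~\ref{thm:exact}. Assume $V>0$. Let $\varphi(x)=x+\log x$, and define
$z_0\in(0,4)$ by
\[
\varphi(z_0)=\varphi(4)-\frac{V}{2\bR}.
\]
Then $z_0\le z_0e^{z_0}=4e^4e^{-V/(2\bR)}$. It suffices to obtain overshoot at most $V$ and
loss at most $2\bR\Lambda z_0$. Write $r_t=\max I_t(\bR)$. On $\I(\bR)$, this sequence is
nonincreasing and $r_t\ge\ls$.

\paragraph{The algorithm.}
The algorithm works in \emph{passes}. A pass that begins in round $s+1$ has two
parameters: a cap $c>0$ with $c\ge r_{s+1}$, and a number $z\in(0,4)$. The first pass has
$(c,z)=(\Lambda,z_0)$. On $[0,c]$ define
\[
\zeta(u)=\min\Big\{4,\max\Big\{z,\frac{u}{c-u}\Big\}\Big\},\qquad
B(u)=2\bR\big(\varphi(\zeta(u))-\varphi(z)\big),
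\]
with $\zeta(c)=4$. The booking limit $B$ is continuous, piecewise smooth and nondecreasing,
and $B(0)=0$. Let
\[
N_t(u)=\sum_{i=s+1}^t\big(g_i(u)-g_i(\lambda_i)\big)^+ .
\]
This totals, round by round, what the pass has spent in excess of inverse temperature $u$.

In round $t$, the pass plays the least $\lambda_t\in[0,r_t]$ for which $N_t\le B$ on
$[0,r_t]$. The admissible values form a closed set. By induction this set contains $r_t$,
since playing $r_t$ adds nothing to $N$ on $[0,r_t]$. After playing, set
\[
\theta_t=\max\{u\in[0,r_t]:N_t(u)=B(u)\}.
\]
The maximum exists because $N_t(0)=B(0)=0$.

On seeing $p_{t+1}$, the algorithm continues the pass if $r_{t+1}\ge\theta_t$. Otherwise the
pass has ended with round $t$, and there are two cases.
\begin{itemize}
\item If $\zeta(\theta_t)<4$, a new pass begins in round $t+1$ with parameters
$(\theta_t,\zeta(\theta_t))$.
\item If $\zeta(\theta_t)=4$, all remaining rounds are played by the finishing rule of
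Lemma~\ref{lem:finish}, with cap $\theta_t$.
\end{itemize}
Both options are well defined, because $0\le\ls\le r_{t+1}<\theta_t\le r_t$. In particular
$\theta_t>0$ and $A_t(\theta_t)\le\bR$. Every pass contains at least one round.

\paragraph{Step 1: within a pass, $\theta_t$ is nondecreasing and $\lambda_t\le\theta_t$.}
If rounds $t-1$ and $t$ lie in the same pass, then $\theta_{t-1}\le r_t$. Hence
\[
B(\theta_{t-1})=N_{t-1}(\theta_{t-1})\le N_t(\theta_{t-1})\le B(\theta_{t-1}),
\]
and so $\theta_t\ge\theta_{t-1}$.

Suppose $\lambda_t>\theta_t$, and pick $a\in(\theta_t,\lambda_t)$. By compactness,
$B-N_t\ge\eta$ on $[a,r_t]$ for some $\eta>0$. Replace $\lambda_t$ by some
$\lambda\in(a,\lambda_t)$ with $g_t(\lambda_t)-g_t(\lambda)\le\eta$. This leaves $N_t$
unchanged on $[0,a]$ and raises it by at most $\eta$ elsewhere. So $\lambda$ is admissible,
which contradicts the minimality of $\lambda_t$.

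\paragraph{Step 2: the loss of a pass.}
Let the pass consist of rounds $s+1,\dots,T$, where possibly $T=n$. Write $\theta=\theta_T$,
$N=N_T$ and $z'=\zeta(\theta)$. By Step~1, every $\lambda_t$ in the pass is at most $\theta$.
We have $N\le B$ on $[0,\theta]$, with equality at $\theta$. So \eqref{eq:mono} and
integration by parts give
\begin{align*}
\sum_{t=s+1}^T\big(f_t(\lambda_t)-f_t(\theta)\big)
&=\int_0^\theta uN'(u)\,du=\theta N(\theta)-\int_0^\theta N(u)\,du\\
&\ge\theta B(\theta)-\int_0^\theta B(u)\,du=\int_0^\theta uB'(u)\,du=2\bR c\,(z'-z).
\end{align*}
For the last equality, note that wherever $\zeta'\ne0$ we have $u=c\zeta/(1+\zeta)$ and
$\varphi'(\zeta)=(1+\zeta)/\zeta$. Thus $uB'(u)=2\bR c\,\zeta'(u)$, and $\zeta(0)=z$.

Next,
\[
\sum_{t=s+1}^T\big(f_t(\ls)-f_t(\theta)\big)\le2\bR\theta .
\]
Indeed, the sum is nonpositive if $\theta\le\ls$. Otherwise
$\theta\in[\ls,r_T]\subseteq I_T(\bR)$, and by \eqref{eq:mono} the sum is at most
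$\theta\,(A_T(\theta)-A_T(\ls))\le2\bR\theta$.

The pass therefore loses at most $2\bR\,[\,cz-(cz'-\theta)\,]$. If $z'<4$, then
$z'\ge\theta/(c-\theta)$, which means $cz'-\theta\ge\theta z'$. If $z'=4$, then
$cz'-\theta\ge3\theta$. Define $U(c,z)=2\bR cz$ for $z<4$, and $U(c,4)=6\bR c$. We have shown
that the pass loses at most
\[
U(c,z)-U(\theta,z').
\]
These bounds telescope over the passes. The finishing rule, if it is used with cap $\theta$,
loses at most $U(\theta,4)$ by Lemma~\ref{lem:finish}. Since $U\ge0$, we conclude that
$\Loss\le U(\Lambda,z_0)=2\bR\Lambda z_0$.

\paragraph{Step 3: the overshoot.}
Number the passes $1,\dots,J$, and let $s$ be the last round of pass $J$. For pass $j$, write
$B^{(j)}$ for its limit and $N^{(j)},\theta^{(j)}$ for its final values. Let $z_{j-1}$ be its
parameter $z$. Put $u=\theta^{(J)}$ if the finishing rule is used, and $u=\ls$ otherwise. In
both cases $u\le r_s$, and
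\[
-S_n\le A_s(u)-S_s\le\sum_{j=1}^JN^{(j)}(u).
\]
The first inequality is Lemma~\ref{lem:finish} in the former case. In the latter case it holds
because $s=n$ and $A_n(\ls)=0$.

For $j<J$ we have $u\le r_s<\theta^{(j)}$, so
\[
N^{(j)}(u)\le N^{(j)}(\theta^{(j)})=B^{(j)}(\theta^{(j)})
=2\bR\big(\varphi(z_j)-\varphi(z_{j-1})\big).
\]
For the last pass, $N^{(J)}(u)\le B^{(J)}(u)\le2\bR\big(\varphi(4)-\varphi(z_{J-1})\big)$.
Adding these bounds gives $-S_n\le2\bR\big(\varphi(4)-\varphi(z_0)\big)=V$. \qed

\section{Proof of the Lower Bound, Theorem~\ref{thm:lower}}
\label{app:lower}

Since $\A_0(\bR)\subseteq\A_V(\bR)$, the case $\nu=0$ follows from the case of small positive
$\nu$ with a smaller $\varepsilon$. Assume $\nu>0$. Fix an integer $k\ge2$ and $\eta\in(0,1)$,
both to be chosen at the end. Constants in $O(\cdot)$ may depend on
$\gamma,\Lambda,\nu,k,\eta$, but not on $\bR$, $n$ or the algorithm.

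\paragraph{The distributions.}
Let $a_j=\Lambda e^{-\nu(k+1-j)/k}$ for $1\le j\le k$, so that $a_1=\Lambda e^{-\nu}$. Fix
points
\[
0<u_1<a_1<u_2<a_2<\dots<u_k<a_k<u_{k+1}=\Lambda .
\]
On $\W=\{0,1,\dots,M\}$ define $\pi_j$ by $\pi_j(w)=M^{-1/a_j}\pi_j(0)$ for $w\ge1$. Call
$1-q(0)$ the \emph{tail mass} of $q$. Tempering $\pi_j$ at $u$ gives tail mass
$\sigma_j(u)=1/(1+M^{u/a_j-1})$, which decreases in $u$. Choose $M$ so large that
$\log|\W|>\gamma$ and, for all $j\le k$,
\[
\frac{\log2}{\log M}\le\frac\eta k,\qquad
\sigma_j(u_j)\ge1-\frac\eta k,\qquad
\sigma_j(u_{j+1})\le\frac\eta k .
\]
Put $\ell_j=(\log M)/a_j$. A distribution with tail mass $x$ has cross-entropy
$\log(1/\pi_j(0))+x\ell_j$ against $\pi_j$. Its entropy is at most
$x\log M+\log2\le(x+\eta/k)a_j\ell_j$. If it is a tempering of $\pi_j$, its entropy is at least
$xa_j\ell_j$. Fix $b\ge\log|\W|$ that also bounds $|g_t(\lambda)|$ for all $\lambda\ge0$
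whenever $p_t$ is one of the $\pi_j$.

\paragraph{The instances.}
Let $\mu=2(1-\eta)\bR$ and $n_j=\lfloor\mu/\ell_j\rfloor$. Then $\mu-O(1)\le n_j\ell_j\le\mu$.
Assume $\bR\ge2b/\eta^2$.

The \emph{master sequence} lists $n_1$ copies of $\pi_1$, then $n_2$ copies of $\pi_2$, and so
on up to $\pi_k$. Before each copy, insert fillers of one kind until
$A_t(\Lambda)\in[\bR-2b,\bR-b]$. A filler moves $A_t$ by at most $b$, so it cannot jump over
this interval. During the first run of fillers, $A_t$ is a constant function with value in
$[0,\bR]$. From then on, $A_t(\Lambda)\in[\bR-3b,\bR]$. The master sequence has length $O(\bR)$.

For $j\le k$, instance $j$ follows the master sequence through the last copy of $\pi_j$.
Instance $k+1$ follows all of it. Along this prefix of instance $j\le k$,
\[
0\le A_t(\Lambda)-A_t(u_j)\le\sum_{i\le j}n_i\ell_i\sigma_i(u_j)\le(1+\eta)\mu
=2\bR-2\eta^2\bR\le2\bR-3b .
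\]
Hence $|A_t(u_j)|\le\bR$ on the prefix. The same is true for $j=k+1$, since $u_{k+1}=\Lambda$.
Complete instance $j$ by Lemma~\ref{lem:complete} with $u=u_j$. This is possible for every
$n\ge C\bR$ if $C$ is large. All $k+1$ instances lie in $\I(\bR)$, and instance $j$ has
$\ls=u_j$.

\paragraph{Constraints on the algorithm.}
Let $x_i$ be the average tail mass that the algorithm uses on the copies of $\pi_i$. By
causality, $x_i$ is the same on all instances $j\ge i$. On instance $k+1$, the offline optimum
spends exactly the budget and uses tail mass at most $\eta/k$ on each copy. The overshoot there
is at most $V$, so $\sum_in_i\ell_i(x_i-\eta/k)\le V+O(1)$. Dividing by $\mu$,
\begin{equation}\label{eq:lbv}
\sum_{i\le k}x_i\le\frac{\nu}{1-\eta}+\eta+O(1/\bR).
\end{equation}
On instance $j\le k$, the offline optimum earns at least $(1-\eta/k)a_jn_j\ell_j$ on the copies
of $\pi_j$, and a nonnegative amount on earlier copies. The algorithm earns at most
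$(x_i+\eta/k)a_in_i\ell_i$ on the copies of $\pi_i$. It gains nothing on fillers and $O(1)$ in
the completion. So its loss on instance $j$ satisfies
\begin{equation}\label{eq:lbl}
\Loss_j\ge\mu\Big(a_j-\sum_{i\le j}a_ix_i-2\eta\Lambda\Big)-O(1).
\end{equation}

\paragraph{Conclusion.}
Let $\omega_j=a_1(1/a_j-1/a_{j+1})$ for $j<k$, and let $\omega_k=a_1/a_k$. These weights are
positive and satisfy $\sum_{j\ge i}\omega_j=a_1/a_i$, so they sum to one. Moreover,
\[
\sum_j\omega_ja_j=a_1\big(1+(k-1)(1-e^{-\nu/k})\big),\qquad
\sum_j\omega_j\sum_{i\le j}a_ix_i=a_1\sum_ix_i .
\]
Average \eqref{eq:lbl} with these weights and apply \eqref{eq:lbv}. This gives
\[
\frac{\max_j\Loss_j}{2\bR}\ge(1-\eta)\Big[a_1\Big(1+(k-1)(1-e^{-\nu/k})
-\frac{\nu}{1-\eta}-\eta\Big)-2\eta\Lambda\Big]-O(1/\bR).
\]
As $k\to\infty$ and $\eta\to0$, the main term tends to $a_1=\Lambda e^{-\nu}$. Choose $k$ and
$\eta$ so that it is at least $(1-\varepsilon/4)a_1$. Then choose $R_0\ge2b/\eta^2$ so that the
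error term is at most $\varepsilon a_1/4$ for $\bR\ge R_0$. \qed

\section{Proof of Proposition~\ref{prop:eos}}
\label{app:eos}

\begin{proof}
Since $p$ is non-uniform, it is not a critical point of $H$ on the simplex, and
$\log(1/\max_wp(w))<\gamma<\log|\W|$. For small $a>0$ we can therefore choose non-uniform,
full-support distributions $p^+,p^-$ near $p$ with $H(p^\pm)=\gamma\pm a$ and
$\log(1/\max_wp^\pm(w))<\gamma$. For each of $p,p^+,p^-$, greedy decoding costs less than
$\gamma$, and uniform sampling costs at least $\log|\W|>\gamma$. There are also constants with
$0<c_0\le g_t'\le c_1$ on $[0,2]$ for all three, and we may take $c_1\ge a$. So the floor,
prefix-feasibility and curvature assumptions hold for the instances below.

Take $m$ copies of $p^+$, then $n-2m$ copies of $p$, then $m$ copies of $p^-$. Since
$g_t(1)=\gamma-H(p_t)$, we have $\ls=1$ and $R=am$. Also $A_t(1)\le0$ for all $t$. So EOS always
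plays $\lambda_t\ge1$, and no round has negative loss.

For $m<t\le n-m$ we have $A_t(1)=-R$ and $A_t'\le c_1t$ on $[0,2]$. Since $R/(c_1t)\le1$, it
follows that $\lambda_t-1\ge R/(c_1t)$, whether or not $\lambda_t$ is clipped. By
\eqref{eq:mono},
\[
\Loss\ge\sum_{t=m+1}^{n-m}\frac{c_0R}{c_1t}
\ge\frac{c_0}{c_1}R\log\frac{n-m+1}{m+1}\ge\frac{c_0}{c_1}R\log\frac n{4m}.
\]
On the reversed instance, $\lambda_t\le1$ for all $t$, and $1-\lambda_t\ge R/(c_1t)$ in the
middle block. So $-S_n=\sum_t\big(g_t(1)-g_t(\lambda_t)\big)$ obeys the same lower bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:drift}}
\label{app:drift}

\begin{proof}
We use the maximal Azuma--Hoeffding inequality. If $Y_0=0$ and the $t$th increment of the
martingale $(Y_t)$ lies, given the past, in an interval of length $\ell_t$, then
$\Pr(\max_t|Y_t|\ge y)\le2\exp(-2y^2/\sum_t\ell_t^2)$.

Condition on the multiset $\{p_1,\dots,p_n\}$. This fixes $A_n$, and hence a root $\ls$. The
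numbers $g_t(\ls)$ sum to zero, lie in an interval of length $L=\log(1/\rho)$, and appear in
uniformly random order. For $t\le n/2$ put $Y_t=A_t(\ls)/(n-t)$. Given the past, $g_t(\ls)$ has
mean $-Y_{t-1}$, and
\[
Y_t-Y_{t-1}=\frac{g_t(\ls)+Y_{t-1}}{n-t}.
\]
So $(Y_t)$ is a martingale with $\ell_t\le2L/n$ and $\sum_t\ell_t^2\le2L^2/n$. Since
$|A_t(\ls)|\le n|Y_t|$,
\[
\Pr\Big(\max_{t\le n/2}|A_t(\ls)|\ge x\Big)\le2e^{-x^2/(nL^2)} .
\]
For $t>n/2$, the quantity $-A_t(\ls)$ is the sum of the last $n-t$ terms, so the same bound
applies to the reversed sequence. A union bound with $x=L\sqrt{n\log(4/\delta)}$ bounds $R$. The
last claim is Theorem~\ref{thm:exact}.
\end{proof}

\end{document}
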